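# Profit Maximization from Reverse Reachable Sets: Tight Sample Complexity of the ROI Guarantee

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given a social network with $n$ users, *profit maximization* seeks a seed set $S$ whose expected spread $f(S)$ exceeds its cost $c(S)$ by as much as possible. Jin et al. (PVLDB 2021) proposed estimating $f$ from reverse reachable (RR) sets in order to obtain profit at least $(1-\epsilon)f(S^*)-c(S^*)-c(S^*)\ln\frac{f(S^*)}{c(S^*)}$, where $S^*$ is optimal. Their sample bound is of order $n^2/\epsilon^2$.

This paper determines how many samples that guarantee needs when the propagation probabilities are accessed only through RR sets. For small $\epsilon$, with $\epsilon$ and the failure probability at least inverse polynomial in $n$, the answer is $\Theta(n\log n/\epsilon)$, and a polynomial time algorithm attains it. Two lower bounds delimit this linear dependence on $1/\epsilon$. First, if the coefficient of the logarithmic term is lowered by any constant, the answer becomes $\Theta(n\log n/\epsilon^2)$, even with unlimited computation. Second, on sufficiently large networks, any algorithm that returns a prefix of the greedy return-on-investment order of its sample needs $\Omega(n/\epsilon^2)$ RR sets. We also give an instance on which the original sampling algorithm misses its stated guarantee, and a simple repair.

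## 1 INTRODUCTION

Let $V$ be a set of $n$ users, each of whom can be recruited as a seed at a positive cost. For $S\subseteq V$, let $c(S)$ be the total cost of $S$, and let $f(S)$ be the expected number of users that $S$ activates under the independent cascade (IC) model [9]. The *profit* of $S$ is $g(S)=f(S)-c(S)$. Let $S^*$ be a set of maximum profit.

Jin et al. [6] analyze ROI-Greedy, which repeatedly takes the user with the best return on investment (ROI), i.e., marginal spread divided by cost. Given exact values of $f$, it earns at least

$$\Phi=f(S^*)-c(S^*)-c(S^*)\ln\frac{f(S^*)}{c(S^*)}.$$

Exact values of $f$ are hard to compute. Their algorithm ROI-PM therefore runs ROI-Greedy on a random sample of RR sets [2], and aims for

$$g(S)\ge \Phi-\epsilon f(S^*).\tag{1}$$

**Motivation.** The logarithmic term in $\Phi$ is known to be unavoidable for efficient algorithms on general submodular functions [1, 5, 6]. This leaves the number of samples as the natural thing to improve. ROI-PM allows itself order $n^2/\epsilon^2$ RR sets, and we know of no earlier lower bound for Eq. (1). The factor $1/\epsilon^2$ looks necessary, because estimating the spread of even one given set to relative error $\epsilon$ can take $\Omega(n/\epsilon^2)$ RR sets. We show that this factor is necessary for the greedy rule, but not for the guarantee.

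**Contributions.** We study algorithms that learn about the propagation probabilities only through RR sets. For $\alpha\in[0,1]$, consider the guarantee

$$g(S)\ge(1-\epsilon)f(S^*)-c(S^*)-(1-\alpha)\,c(S^*)\ln\frac{f(S^*)}{c(S^*)},\tag{2}$$

which is Eq. (1) when $\alpha=0$. Our results are as follows.

- **A lower bound for all algorithms.** For $\epsilon\le1/256$, Eq. (2) requires $\Omega\big(\max\{1/\epsilon,\ \alpha^2/\epsilon^2\}\cdot n\log n\big)$ RR sets, regardless of running time (Theorem 1).
- **A lower bound for greedy.** For small $\epsilon$ and odd $n\ge\epsilon^{-3}$, greedy selection by estimated ROI needs $\Omega(n/\epsilon^2)$ RR sets for Eq. (1), wherever it is stopped (Theorem 2).
- **A matching algorithm.** Our algorithm Concave-PM achieves Eq. (1) with probability $1-\delta$, for arbitrary positive costs, from $O\big(\frac n\epsilon\log\frac{n}{\epsilon\delta}\big)$ RR sets and in polynomial time (Theorem 3).
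- **A counterexample.** ROI-PM as published can return profit $-\Omega(n^{1/4})$ when $f(S^*)=1$, contrary to Theorem 3 of [6] (Example 1). Scaling down the estimates repairs this (Proposition 1).

Thus the coefficient 1 on the logarithm, which arose from a computational analysis, is also a statistical threshold. The sample complexity is linear in $1/\epsilon$ at this coefficient, and quadratic at every fixed smaller one (Corollary 1).

## 2 PROFIT MAXIMIZATION FROM RR SETS

### 2.1 Problem Definition and Notations

In the IC model, each directed edge is *live* independently with its propagation probability, and $f(S)$ is the expected number of nodes reachable from $S$ along live edges. An *RR set* $R$ is obtained by drawing the live edges and a uniformly random *root*, and collecting all nodes that reach the root. Then $f(S)=n\cdot\mathbb P[R\cap S\ne\emptyset]$ [2]. Since $R$ contains its root, $f(S)\ge|S|$.

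A *sampling algorithm* receives $V$, the costs $c_u>0$, and $\theta$ independent RR sets. Our lower bounds hold even if it also sees the roots and the edge set. For a collection $\mathcal R$ of $\theta=sn$ RR sets, the estimate $f_{\mathcal R}(S)$ is the number of sets in $\mathcal R$ that meet $S$, divided by $s$.

Table 1 collects our notation. When $S^*=\emptyset$, the right sides of Eq. (1) and (2) are read as $0$.

**Table 1: Notation.**

| Notation | Description |
|---|---|
| $f^*,\ c^*$ | $f(S^*)$ and $c(S^*)$ |
| $r,\ \beta$ | $r=f^*/c^*$ and $\beta=\ln r$ |
| $\Phi$ | $f^*-c^*-\beta c^*$ |
| $D(S)$ | $g(S^*)-g(S)$ |
| $\theta,\ s$ | the size of a collection of RR sets, and $\theta/n$ |
| $\pi(y),\ y_+$ | $1-e^{-y}$ and $\max\{y,0\}$ |

We use the following facts from [3]. Multinomial counts are negatively associated, and so are non-decreasing functions of disjoint groups of these counts. Hoeffding's inequality holds for sums of bounded negatively associated variables. We also need a standard anti-concentration bound. All lemmas are proved in the appendix.

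**Lemma 1.** *Let $Y$ be a sum of independent mean-zero variables in $[-1,1]$, with variance $\sigma^2\ge1/2$. Then $\mathbb E|Y|\ge\sigma/\sqrt5$ and $\mathbb P[Y>\sigma/9]\ge1/80$.*

### 2.2 State of the Art

**ROI-Greedy [6].** The *ROI order* of a monotone submodular function $f'\ge0$ lists the nodes one by one. Each step takes a node with the largest ratio of marginal gain to cost. ROI-Greedy returns the prefix of nodes whose ratio exceeds 1. Its profit with respect to $f'$ is non-negative. By [6, Theorem 1], this profit is also at least $f'(S)-c(S)-c(S)\ln\frac{f'(S)}{c(S)}$ for every non-empty $S$ with $f'(S)\ge c(S)$.

**ROI-PM [6].** In round $i$, ROI-PM draws two collections $\mathcal R_1,\mathcal R_2$ with $s=2^{i-1}$, and runs ROI-Greedy on $f_{\mathcal R_1}$ to get a set $S$. It then computes the larger root $\epsilon_1$ of

$$(\epsilon_1+1)(\epsilon_1+2)/\epsilon_1^2=s\,f_{\mathcal R_2}(S)/\ln(6i^2/\delta).$$

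A necessary condition for another round is

$$2s\le(8+2\epsilon)(1+\epsilon_1)\big(\ln(6/\delta)+n\ln2\big)/\epsilon^2.\tag{3}$$

The output is the set from the last round. Theorem 3 of [6] asserts that it satisfies Eq. (1) with probability $1-\delta$.

The proof of that theorem treats $f(S^*)$ as an upper bound on the spread of other sets. However, $S^*$ maximizes profit rather than spread, and the assertion fails.

**Example 1.** Fix $\epsilon,\delta\in(0,1)$ and let $n\to\infty$. Take a graph without edges, in which one node costs $1/2$ and all others cost $1+n^{-3/4}$. Then $f^*=1$, and the right side of Eq. (1) exceeds $-1$.

Consider the $O(\log n)$ rounds with $s\le n^{5/4}$. A node $u$ is selected exactly when it is the root of more than $sc_u$ sets of $\mathcal R_1$. This count has mean $s$ and variance $\sigma^2\ge s/2$, and $sn^{-3/4}\le\sigma/9$ for large $n$. By Lemma 1, each expensive node is selected with probability at least $1/80$.

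By Hoeffding's inequality, with probability $1-o(1)$ every such round selects at least $n/100$ expensive nodes and has $f_{\mathcal R_2}(S)\ge n/200$. Then $\epsilon_1\le1$, so Eq. (3) stops the algorithm while $s=O(n)$. The returned set has profit at most $1/2-n^{1/4}/100$. □

The exact-oracle guarantee of ROI-Greedy is not affected. The sampling version can be repaired by a routine argument, which serves as our baseline.

**Proposition 1.** *Let $\epsilon,\delta\in(0,1)$, $s\ge12\epsilon^{-2}\ln(4n/\delta)$, and $f'=f_{\mathcal R}/(1+\epsilon/2)$. With probability at least $1-\delta$, ROI-Greedy on $f'$ satisfies Eq. (1), and every maximizer of $f'-c$ satisfies Eq. (2) with $\alpha=1$.*

*Proof.* Since $f(S)\ge|S|$, Chernoff's bound shows that $|f_{\mathcal R}(S)-f(S)|>\frac\epsilon2f(S)$ has probability at most $2(\delta/4n)^{|S|}$. A union bound over non-empty $S$ gives $(1-\epsilon)f\le f'\le f$ with probability at least $1-\delta$. The second claim follows.

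For the first claim, suppose that $f'(S^*)<c^*$. Then $\Phi\le\epsilon f^*$, and non-negative profit suffices. Otherwise, apply the guarantee of ROI-Greedy to $S^*$, and note that $x\mapsto x-c^*-c^*\ln(x/c^*)$ is 1-Lipschitz on $[c^*,\infty)$. □

## 3 LOWER BOUNDS

### 3.1 Arbitrary Sampling Algorithms

**Theorem 1.** *Let $0<\epsilon\le1/256$ and $\alpha\in[0,1]$, and let $1\le k\le n/2$ be an integer. Suppose that a sampling algorithm satisfies Eq. (2) with probability at least $1/2$ on every $n$-node IC instance with $k\le f^*\le2k$. Then*

$$\theta\ \ge\ \frac n{700}\cdot\max\Big\{\frac1\epsilon,\frac{\alpha^2}{\epsilon^2}\Big\}\cdot\ln\frac{n\lceil\epsilon k\rceil}{64k^2}.$$

The logarithm is $\Omega(\log n)$ for $k=1$, and also for every $k\le\epsilon n^{0.99}$. In this range, a large optimal spread does not reduce the number of samples needed.

The bound also covers adaptive stopping, up to a constant factor. An algorithm with success probability $2/3$ and expected sample size at most $\theta$ can be cut off after $6\theta$ samples.

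*Proof.* Let $\xi=\min\{4\sqrt\epsilon,\ 3\epsilon/\alpha\}\le1/4$ and $M=\lfloor n/2k\rfloor\ge n/4k$.

**The instance.** There are $k$ blocks of $M$ *leaders*, and every leader costs $3/2$. Each leader has a single edge, which goes to its own *follower*. Any remaining nodes are isolated, and all non-leaders cost 2.

In block $b$, a leader $J_b$ is chosen uniformly and independently, and is called *good*. The edges of good leaders have probability $1/2+\xi$, and all other edges have probability $1/2-\xi$.

A good leader contributes profit $\xi$, and any other leader contributes $-\xi$. Adding a non-leader always lowers the profit. Hence $S^*=\{J_1,\dots,J_k\}$, $f^*=(3/2+\xi)k$, and $r=1+2\xi/3$.

Since $x-\ln(1+x)\ge x^2/3$ on $[0,1/2]$, we have $\xi k\ge\Phi\ge2\xi^2k/9$. The right side of Eq. (2) therefore equals

$$\alpha\xi k+(1-\alpha)\Phi-\epsilon f^*\ \ge\ \big(\max\{\alpha\xi,\ 2\xi^2/9\}-2\epsilon\big)k\ \ge\ \epsilon k.$$

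So a successful output contains at least $j=\lceil\epsilon k\rceil$ leaders, and more than half of its leaders are good. Let $S'$ consist of $j$ leaders chosen uniformly from the output, with $S'=\emptyset$ if there are fewer than $j$. Then

$$\sum_{b=1}^k\mathbb P[J_b\in S']\ge j/4.\tag{4}$$

**Change of measure.** Fix $b$, and obtain $J'$ from $J=(J_1,\dots,J_k)$ by redrawing $J_b$ independently. The laws of one RR set under $J$ and $J'$ differ at no more than two roots. At each of these roots, the $\chi^2$-divergence is $4\xi^2/(1/4-\xi^2)\le64\xi^2/3$. The likelihood ratio of the whole sample thus has second moment at most $\Lambda=\exp(43\xi^2\theta/n)$.

For fixed $J$ and $J'$, the Cauchy–Schwarz inequality gives

$$\mathbb P_J[J_b\in S']\le\sqrt{\Lambda\cdot\mathbb P_{J'}[J_b\in S']}.$$

Let $n_b$ be the expected number of nodes of $S'$ in block $b$. The vector $J'$ has the same law as $J$ and is independent of $J_b$. Averaging and using Jensen's inequality, we get $\mathbb P[J_b\in S']\le\sqrt{\Lambda n_b/M}$.

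Since $\sum_bn_b\le j$, Eq. (4) yields $j/4\le\sqrt{\Lambda kj/M}$. Hence $\Lambda\ge nj/(64k^2)$. The theorem follows from $\xi^{-2}\ge\frac1{16}\max\{1/\epsilon,\alpha^2/\epsilon^2\}$. □

### 3.2 The ROI Order

Example 1 exploits the point at which ROI-Greedy stops. The next result shows that the order itself is also a bottleneck. Of two interchangeable nodes, greedy prefers the one with the larger estimate, which inflates the ROI by about $1/\sqrt s$. This bias lets slightly overpriced nodes stay ahead of the optimal node until its advantage is gone.

**Theorem 2.** *Let $0<\epsilon\le10^{-6}$, and let $n\ge\epsilon^{-3}$ be odd. There is an $n$-node IC instance with the following property. For each integer $\theta\in[10^4n,\ n/(3600\epsilon^2)]$, let $\mathcal R_\theta$ be a collection of $\theta$ independent RR sets. With probability at least $1-1/n$, no prefix of the ROI order of any $f_{\mathcal R_\theta}$ satisfies Eq. (1).*

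For these parameters, Theorem 1 already rules out $\theta<10^4n$. Hence an algorithm that returns a prefix of the ROI order of its sample, and succeeds with probability at least $1/2$ on every instance, needs $\theta>n/(3600\epsilon^2)$.

*Proof.* Let $\xi=5\epsilon$. A *hub* of cost $n/2$ has an edge of probability 1 to every other node. The other nodes form pairs $\{u_i,v_i\}$ for $1\le i<n/2$. Each pair has edges of probability $1/2$ in both directions. Both nodes of pair $i$ cost

$$c_i=\frac{3(1+\xi)}{2\lambda_i},\qquad\text{where }\lambda_i=2-\frac{3i}n.$$

**Sets without the hub.** The first node of a pair adds spread $3/2$, and the second adds $1/2<c_i$. So a set without the hub has profit at most

$$\sum_i\frac32\Big(1-\frac{1+\xi}{\lambda_i}\Big)_+\le\frac n2\int_{1+\xi}^2\Big(1-\frac{1+\xi}\lambda\Big)d\lambda\le\frac n2\Big(1-\ln2-\frac\xi2\Big).$$

The last step holds because the derivative of the integral in $\xi$ is $-\ln\frac2{1+\xi}\le-\frac12$.

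It follows that the hub alone is optimal, so $f^*=n$ and $\Phi=\frac n2(1-\ln2)$. Since $\xi/4>\epsilon$, every set without the hub violates Eq. (1).

**The selection bias.** Fix $\mathcal R=\mathcal R_\theta$, and let

$$W_i=\tfrac23\max\{f_{\mathcal R}(\{u_i\}),\,f_{\mathcal R}(\{v_i\})\},\qquad W_i'=\min\{W_i,\tfrac32\}.$$

The $W_i$ are identically distributed. Each of the two estimates has mean $3/2$ and variance at most $3/(2s)$, so $\mathbb E(W_i-1)^2\le4/(3s)$.

The difference of the two estimates, multiplied by $s$, satisfies Lemma 1 with variance $s$. Hence $\mathbb EW_i\ge1+1/(3\sqrt{5s})$. Using $(W_i-\frac32)_+\le\frac12(W_i-1)^2$ and $10^4\le s\le(60\epsilon)^{-2}$, we obtain

$$\mathbb EW_i'\ge1+\frac1{3\sqrt{5s}}-\frac2{3s}\ge1+\frac1{8\sqrt s}\ge1+7.5\epsilon.\tag{5}$$

**The hub comes late.** Let $A$ be the set of nodes that precede the hub. The hub's estimated ROI when it is selected is $\rho=2-2f_{\mathcal R}(A)/n$.

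Every pair with $W_i\lambda_i>(1+\xi)\rho$ has its better node in $A$, since otherwise that node would beat the hub. Different pairs cover disjoint families of RR sets. Therefore

$$2-\rho\ge H(\rho),\qquad\text{where }H(t)=\frac3n\sum_iW_i'\cdot\mathbf 1\big[W_i'\lambda_i>(1+\xi)t\big].\tag{6}$$

Fix $t\in[0.8,2]$. For $x\in(0,3/2]$ we have $(1+\xi)t/x>1/2$. So at least $\frac n3\big(2-(1+\xi)t/x\big)-1$ indices $i$ satisfy $x\lambda_i>(1+\xi)t$. With Eq. (5), this gives

$$\mathbb EH(t)\ge2\,\mathbb EW_1'-(1+\xi)t-5/n\ge2-t+4\epsilon.$$

The terms of $H(t)$ lie in $[0,4.5/n]$ and are non-decreasing functions of disjoint groups of multinomial counts. Hence $H(t)\ge2-t+3\epsilon$, except with probability $e^{-\epsilon^2n/6}$.

Suppose that this holds for all $t\in\{2,2-\epsilon,2-2\epsilon,\dots\}\cap[0.8,2]$. Since $H$ is non-increasing, $H(t)>2-t$ on all of $[0.8,2]$. By Eq. (6), $\rho<0.8$.

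**Prefixes with the hub.** Now $A$ meets every pair with $\lambda_i\ge0.9$ and $W_i\ge0.9$. We have

$$\sum_{i:\lambda_i\ge0.9}c_i\ge\frac n2\ln\frac2{0.9+3/n}\ge0.399n,\qquad\mathbb P[W_i<0.9]\le\frac{400}{3s}\le0.014.$$

Each of these costs is at most 2. By Hoeffding's inequality, $c(A)\ge0.38n$ except with probability $e^{-n/10^4}$. Every prefix containing the hub then has profit at most $0.12n<\Phi-\epsilon n$.

Over all $\theta$, we have excluded at most $2n\epsilon^{-3}\le2n^2$ events. Each has probability at most $\exp(-n^{1/3}/6)$, so their total probability is below $1/n$. □

## 4 Concave-PM

This section matches Theorem 1 for $\alpha=0$. Section 4.1 describes the algorithm, Section 4.2 proves its guarantee, and Section 4.3 combines the bounds.

### 4.1 Our Algorithm

Concave-PM uses two independent collections $\mathcal R_1,\mathcal R_2$ of $sn$ RR sets. The first generates candidates and the second chooses among them. For a node $o$ and a function $\varphi$ of an RR set, define

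$$\mu_o[\varphi]=n\,\mathbb E\big[\varphi(R)\,\mathbf 1[o\notin R]\big],\qquad\hat\mu_o[\varphi]=\frac1s\sum_{R\in\mathcal R_1,\ o\notin R}\varphi(R).$$

For $z\in\mathbb R_{\ge0}^V$, write $z(R)=\sum_{u\in R}z_u$. Let $S(o,z)$ be the random set that contains $o$, and contains each other node $u$ independently with probability $\pi(z_u)$. Then

$$\mathbb Ef(S(o,z))=f(\{o\})+\mu_o[\pi(z(R))],\qquad\mathbb Ec(S(o,z))\le c_o+c\cdot z.\tag{7}$$

The design rests on three observations.

1. The curvature of $\pi$ absorbs the variance of the estimates. What remains is an error of about $\epsilon$ for each node that a sparsified solution uses.
2. Every node is the root of about $s$ RR sets, so this error can be charged to the RR sets that the solution touches. A small dent in $\pi$ near zero pays the charge and keeps the objective concave.
3. The sample is too small to compare two candidates to within $\epsilon f^*$. Guessing one node $o\in S^*$ gains enough over $\Phi$ to make up for this.

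Let $\gamma=\epsilon/400$ and $\delta'=\delta/5$. For $w\in[\sqrt\epsilon/2,\,1]$, the dented function is

$$h_w(y)=(1-\eta)\pi(y)-\tfrac1{16}\,y\,(w-y)_+,\qquad\text{where }\eta=11\gamma/w\le1/8.$$

---

**Algorithm 1: Concave-PM**

**Input:** $V$, the costs, $\epsilon$, $\delta$, and collections $\mathcal R_1,\mathcal R_2$.
**Output:** $S^\circ$.

1. Start with a list $\mathcal L$ that contains only $\emptyset$.
2. For every $o\in V$, every $w\in\{1,\frac12,\frac14,\dots\}$ with $w\ge\sqrt\epsilon/2$, and every $B\in\{\gamma,2\gamma,4\gamma,\dots\}$ with $B\le2n$:
   - (a) Find $\hat z$ that maximizes $\Gamma(z)=\hat\mu_o[h_w(z(R))]-c\cdot z$ over $\{z\ge0: c\cdot z\le B\}$, up to additive error $\gamma$.
   - (b) Append $\lceil\frac2\epsilon\ln\frac1{\delta'}\rceil$ independent copies of $S(o,\hat z)$ to $\mathcal L$.
3. Give $\emptyset$ the score $0$, and every other $S\in\mathcal L$ the score $f_{\mathcal R_2}(S)-c(S)-\sqrt{\gamma c(S)}-\gamma$.
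4. Return a set $S^\circ$ of maximum score.

---

The final length $|\mathcal L|$ is known in advance and is polynomial in $n/(\epsilon\delta)$. We set

$$\ell=\ln\frac{26\,n\,|\mathcal L|}{\epsilon\,\delta'},\qquad s=\lceil16\ell/\gamma\rceil.$$

**Theorem 3.** *For every IC instance with $n\ge2$ and positive costs, and all $\epsilon,\delta\in(0,1)$, Algorithm 1 satisfies Eq. (1) with probability at least $1-\delta$. It uses $O\big(\frac n\epsilon\log\frac n{\epsilon\delta}\big)$ RR sets. Its running time is polynomial in $n$, $1/\epsilon$, $\log(1/\delta)$ and the bit length of the costs.*

**Remark.** The proof uses only that $f(S)=n\,\mathbb P[R\cap S\neq\emptyset]$ and that $R$ contains a uniformly random root. It therefore also covers the linear threshold and triggering models [9]. We have not optimized the constants, and we do not claim a running time advantage over greedy.

### 4.2 Proof of Theorem 3

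For a given $w$, let $T=\lfloor w/(32\gamma)\rfloor$. Then $w/(64\gamma)\le T\le13/\epsilon$. The first lemma lists the properties of the dented function.

**Lemma 2.**
*(a) $h_w-\pi/2$ is concave on $[0,\infty)$.*
*(b) $h_w(y)\le\pi(y)-\frac{\pi(y)}{8T}-\gamma\min\{1,Ty\}$ for all $y\ge0$.*
*(c) $h_w(y)=(1-\eta)\pi(y)$ if $y=0$ or $y\ge w$.*

By part (a), Step 2(a) maximizes an explicit concave function over a simplex. The ellipsoid method does this in polynomial time, which gives the running time claim.

The second lemma shows that the penalty in part (b), together with a quadratic term, bounds the sampling error of all fractional solutions at once.

**Lemma 3.** *Fix $o$, $w$ and $z^*\ge0$. With probability at least $1-2\delta'$, every $z\ge0$ satisfies*

$$\mu_o[\Delta]\ \ge\ \hat\mu_o\Big[\Delta-\frac{\Delta^2}8-\frac{\pi(y)}{8T}-\gamma\min\{1,Ty\}\Big]-\gamma f_{\mathcal R_1}(\{o\})-\gamma,$$

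*where $y=z(R)$ and $\Delta=\pi(z(R))-\pi(z^*(R))$.*

The third lemma bounds the loss in the final selection. Let

$$\Psi(S)=g(S)-4\sqrt{\gamma c(S)}-3\sqrt{\gamma D(S)}-5\gamma.$$

**Lemma 4.** *Given $\mathcal L$, with probability at least $1-\delta'$ we have $g(S^\circ)\ge0$ and $g(S^\circ)\ge\max_{S\in\mathcal L}\Psi(S)$.*

If $\Phi\le\epsilon f^*$, then Lemma 4 already proves the theorem. Assume from now on that $\Phi>\epsilon f^*$. Then $S^*\ne\emptyset$, so $f^*\ge1$. Also, $\Phi/f^*=1-e^{-\beta}(1+\beta)\le\beta^2/2$, so $\beta^2>\epsilon$.

**Step 1: The right guess.** For $u\in S^*$, let $a_u=f(\{u\})/r+(\beta-1)c_u$. Subadditivity of $f$ and the bound $|S^*|\le f^*$ give

$$\sum_{u\in S^*}a_u\ \ge\ \beta c^*\ \ge\ \sum_{u\in S^*}\frac\beta2\Big(c_u+\frac1r\Big).$$

So we may fix $o\in S^*$ with

$$a_o\ge\frac\beta2\Big(c_o+\frac1r\Big).\tag{8}$$

Among the values that the algorithm tries, fix $w$ and $B$ such that

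$$w\le\min\{\beta,1\}\le2w,\qquad\beta c^*\le B\le2\beta c^*+\gamma.$$

These exist because $\beta>\sqrt\epsilon$ and $\beta c^*\le n$.

Let $z^*$ equal $\beta$ on $S^*\setminus\{o\}$ and $0$ elsewhere. It is feasible in Step 2(a). The value $y^*=z^*(R)$ is either $0$ or at least $w$, so Lemma 2(c) applies to it.

**Step 2: The fractional solution.** For $y,y'\ge0$,

$$\pi\Big(\frac{y+y'}2\Big)-\frac{\pi(y)+\pi(y')}2=\frac12\big(e^{-y/2}-e^{-y'/2}\big)^2\ge\frac18\big(\pi(y)-\pi(y')\big)^2.$$

Let $\hat y=\hat z(R)$ and $\Delta=\pi(\hat y)-\pi(y^*)$. By Lemma 2(a) and the choice of $\hat z$,

$$\Gamma(\hat z)+\gamma\ge\Gamma\Big(\frac{\hat z+z^*}2\Big)\ge\frac{\Gamma(\hat z)+\Gamma(z^*)}2+\frac{\hat\mu_o[\Delta^2]}{16}.$$

That is, $\Gamma(\hat z)-\Gamma(z^*)-\hat\mu_o[\Delta^2]/8\ge-2\gamma$. Combining this with Lemma 3 and Lemma 2(b, c), we obtain

$$\mu_o[\pi(\hat y)]-c\cdot\hat z\ \ge\ \mu_o[\pi(y^*)]-c\cdot z^*-\Big(\eta\,\hat\mu_o[\pi(y^*)]+\gamma f_{\mathcal R_1}(\{o\})\Big)-3\gamma.\tag{9}$$

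The term in large parentheses equals $\frac1s\sum_{R\in\mathcal R_1}\varphi(R)$ for a fixed function $\varphi$ with values in $[0,1]$. Since $e^\varphi\le1+2\varphi$, the exponential Markov inequality shows that, with probability at least $1-\delta'$, this term is at most

$$2\eta\,\mu_o[\pi(y^*)]+2\gamma f(\{o\})+\gamma.$$

Next, $\mu_o[\pi(y^*)]\ge\pi(\beta)\,(f^*-f(\{o\}))$. Here $\pi(\beta)=1-1/r\le2w$, so $2\eta\pi(\beta)\le44\gamma$. By Eq. (7) and (9), the random set $S=S(o,\hat z)$ satisfies

$$\begin{aligned}\mathbb Eg(S)&\ge f(\{o\})-c_o+\Big(1-\frac1r\Big)\big(f^*-f(\{o\})\big)-\beta(c^*-c_o)-50\gamma f^*\\&=\Phi+a_o-50\gamma f^*.\end{aligned}\tag{10}$$

Here and below, $\mathcal R_1$ is fixed and the expectation is over the rounding.

**Step 3: The surplus pays for the selection.** By Eq. (7) and (10),

$$\mathbb Ec(S)\le c_o+2\beta c^*+\gamma,\qquad\mathbb ED(S)\le\beta c^*+50\gamma f^*.$$

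The square root is concave and subadditive, and $f^*\ge1$. Hence

$$\mathbb E\Psi(S)\ge\Phi+a_o-4\sqrt{\gamma c_o}-9\sqrt{\gamma\beta c^*}-81\gamma f^*.$$

Since $c^*=f^*/r$, the AM–GM inequality gives

$$9\sqrt{\gamma\beta c^*}\le\frac\beta{4r}+81\gamma f^*,\qquad4\sqrt{\gamma c_o}\le\frac{\beta c_o}2+\frac{8\gamma}\beta.$$

If $\beta\ge1$, then $8\gamma/\beta\le8\gamma f^*$. If $\beta<1$, then $r<e$ and $\beta^2>400\gamma$, so $8\gamma/\beta\le\beta/(4r)$. In both cases, Eq. (8) yields

$$\mathbb E\Psi(S)\ge\Phi-170\gamma f^*\ge\Phi-\epsilon f^*/2.$$

We always have $\Psi(S)\le f^*$, and $\Phi-\epsilon f^*>0$ by assumption. Therefore $\Psi(S)\ge\Phi-\epsilon f^*$ with probability at least $\epsilon/2$. So one of the copies in Step 2(b) has this property with probability at least $1-\delta'$.

Lemma 4 then gives Eq. (1). The failure probabilities sum to at most $5\delta'=\delta$. □

### 4.3 Tightness of the Sample Bounds

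Theorem 1 with $k=1$, Theorem 3 and Proposition 1 together give the following.

**Corollary 1.** *Let $n$ be large, $\epsilon\le1/256$ and $\delta\le1/2$, with $1/\epsilon$ and $1/\delta$ bounded by a fixed polynomial in $n$. The optimal worst-case number of RR sets for achieving Eq. (2) with probability $1-\delta$ is*

- *$\Theta(n\log n/\epsilon)$ for $\alpha=0$, attained in polynomial time;*
- *$\Theta(n\log n/\epsilon^2)$ for each fixed $\alpha\in(0,1]$, when running time is unrestricted.*

## 5 OTHER RELATED WORK

Before [6], Feige et al. [5] analyzed the same greedy rule for facility location with submodular revenue, with guarantees of the same logarithmic form. Bodek and Feldman [1] prove the matching value-oracle hardness. Zhu et al. [18] accelerate ROI-Greedy and allow oracles with a uniform additive error. None of these works bounds the number of RR sets.

Sampling has mostly been studied under a budget of $k$ seeds. RR sets were introduced for influence maximization in [2] and refined in [16], and Proposition 1 follows that style of analysis. Sadeh et al. [14] bound the number of full simulations needed, with a quadratic dependence on $1/\epsilon$. Recent algorithms [15, 17] run in almost linear time for every budget. Kehne [8] obtains a sampling lower bound of order $k\epsilon^{-2}\log m$ for a coverage problem with $m$ sets, by hiding one good set in each of $k$ blocks. Theorem 1 uses a construction of the same kind, with a gap that depends on $\alpha$.

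Concave-PM builds on several known ideas:

- Rounding with probabilities $1-e^{-z_u}$ to obtain a concave program is due to Dughmi et al. [4].
- Karimi et al. [7] optimize a concave relaxation of stochastic coverage, at a rate of $1/\epsilon^2$.
- Cancelling variance against curvature is the mechanism behind fast rates in statistical learning [11, 12].
- The random discretization in Lemma 3 is a form of Maurey's argument [13].
- Guessing part of the optimum is standard in budgeted coverage [10].

To our knowledge, the new steps are charging the statistical error to the roots through a dented concave objective, and using the guessed node to pay for validation.

## 6 CONCLUSIONS

In the range of Corollary 1, the ROI guarantee needs $\Theta(n\log n/\epsilon)$ RR sets. The dependence on $\epsilon$ becomes quadratic if the logarithmic loss is reduced by a constant factor, or, on large networks, if the solution must follow the greedy order. Our lower bounds do not apply to algorithms that read the propagation probabilities directly, and our upper bound relies on all users yielding equal revenue. It remains open whether the optimal sample size can be reached in time nearly linear in the size of the sample, and whether a similar rate is achievable in polynomial time with unequal revenues.

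## APPENDIX

**Proof of Lemma 1.** Expanding the fourth power gives $\mathbb EY^4\le3\sigma^4+\sigma^2\le5\sigma^4$. By Hölder's inequality, $\mathbb E|Y|\ge\sigma^3/\sqrt{\mathbb EY^4}\ge\sigma/\sqrt5$. Since $\mathbb EY=0$, we get $\mathbb EY_+\ge\sigma/(2\sqrt5)$. The Paley–Zygmund inequality for $Y_+$ then gives $\mathbb P[Y>\sigma/(4\sqrt5)]\ge1/80$, and $4\sqrt5<9$. □

**Proof of Lemma 2.** (a) On $(0,w)$, the second derivative of $h_w-\pi/2$ is

$$-\big(\tfrac12-\eta\big)e^{-y}+\tfrac18\le-\tfrac3{8e}+\tfrac18<0.$$

It is also negative on $(w,\infty)$. At $y=w$, the first derivative drops by $w/16$.

(b) Since $1/(8T)\le8\gamma/w$, it suffices to show that

$$\gamma\min\{1,Ty\}\le\frac{3\gamma}w\,\pi(y)+\frac1{16}\,y\,(w-y)_+.$$

For $y\le w/2$, the second term is at least $wy/32\ge\gamma Ty$. For $y\ge w/2$, concavity gives $\pi(y)\ge w\,\pi(1/2)\ge w/3$, so the first term is at least $\gamma$.

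(c) This is immediate from the definition. □

**Proof of Lemma 3.** We first prove an inequality for the points of a grid, and then average it.

For $x\in\{0,\frac1T,\dots,1\}^V$, let $U_x$ be the support of $x$, and let

$$Q_x(R)=\prod_{u\in R}(1-x_u),\qquad X_x(R)=e^{-z^*(R)}-Q_x(R)\in[-1,1].$$

Since $e^{a-a^2}\le1+a$ for $|a|\le1/2$, and the RR sets are independent,

$$\mathbb E\exp\Big(\frac s8\,\hat\mu_o\big[X_x-X_x^2/8\big]\Big)\le\exp\Big(\frac s8\,\mu_o[X_x]\Big).$$

By Markov's inequality and $8\ell/s\le\gamma/2$, except with probability $e^{-(|U_x|+1)\ell}$,

$$\mu_o[X_x]\ge\hat\mu_o\big[X_x-X_x^2/8\big]-\frac\gamma2\big(|U_x|+1\big).\tag{11}$$

At most $(nT)^j$ grid points have support size $j$, and $e^{-\ell}\le\delta'/(2nT)$. So Eq. (11) holds for all $x$ with probability at least $1-\delta'$.

By Chernoff's bound, except with probability $ne^{-s/8}\le\delta'$, every node is the root of at least $s/2$ sets of $\mathcal R_1$. In that case,

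$$\tfrac12|U_x|\le f_{\mathcal R_1}(U_x)\le f_{\mathcal R_1}(\{o\})+\hat\mu_o\big[\mathbf 1[R\cap U_x\ne\emptyset]\big].\tag{12}$$

Fix a sample on which Eq. (11) and (12) hold for all $x$, and take any $z\ge0$. Draw a random grid point $x$ with independent coordinates, where $Tx_u$ is binomial with $T$ trials and success probability $\pi(z_u)$. For a fixed $R$ with $y=z(R)$, we have $\mathbb EQ_x=e^{-y}$. Thus

$$\mathbb EX_x=\Delta,\qquad\mathbb P[R\cap U_x\ne\emptyset]=1-e^{-Ty}\le\min\{1,Ty\}.$$

Moreover, $\mathbb EQ_x^2=e^{-y}P(1/T)$, where $P(t)=\prod_{u\in R}\big(e^{-z_u}+t\,\pi(z_u)\big)$. This polynomial has non-negative coefficients, so it is convex on $[0,1]$. Since $P(0)=e^{-y}$ and $P(1)=1$, we get $P(1/T)\le e^{-y}+\pi(y)/T$. Hence $\mathrm{Var}(Q_x)\le\pi(y)/T$, and

$$\mathbb EX_x^2\le\Delta^2+\pi(y)/T.$$

Substituting Eq. (12) into Eq. (11) and averaging over $x$ proves the lemma. □

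**Proof of Lemma 4.** Let $S_0\in\mathcal L$ maximize $\Psi$. This choice does not depend on $\mathcal R_2$. For two sets $S,S'$, let

$$d(S,S')=2f(S\cup S')-f(S)-f(S').$$

This is $n$ times the probability that an RR set meets exactly one of the two sets. By Bernstein's inequality, except with probability $e^{-\ell}$,

$$\begin{aligned}\big(f_{\mathcal R_2}(S)-f_{\mathcal R_2}(S')\big)-\big(f(S)-f(S')\big)&\le\sqrt{2\ell\,d(S,S')/s}+\frac{4\ell}{3s}\\&\le\sqrt{\gamma\,d(S,S')}+\gamma.\end{aligned}\tag{13}$$

With probability at least $1-\delta'$, Eq. (13) holds for all $S\in\mathcal L$ and both $S'\in\{\emptyset,S_0\}$.

Take $S'=\emptyset$. A set with $f(S)<c(S)$ has score at most $g(S)+\sqrt{\gamma f(S)}-\sqrt{\gamma c(S)}<0$, so it loses to $\emptyset$. Hence $g(S^\circ)\ge0$.

Now let $t=g(S_0)-g(S^\circ)$. We may assume $t\ge0$, since otherwise there is nothing to prove. By the optimality of $S^*$, we have $f(S^\circ\cup S_0)\le g(S^*)+c(S^\circ)+c(S_0)$. Therefore

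$$d(S^\circ,S_0)\le c(S^\circ)+c(S_0)+2D(S_0)+t.$$

The score of $S^\circ$ is at least that of $S_0$. With Eq. (13), this gives

$$\begin{aligned}t&\le\sqrt{\gamma\,d(S^\circ,S_0)}-\sqrt{\gamma c(S^\circ)}+\sqrt{\gamma c(S_0)}+2\gamma\\&\le2\sqrt{\gamma c(S_0)}+\sqrt{2\gamma D(S_0)}+\sqrt{\gamma t}+2\gamma.\end{aligned}$$

Finally, $\sqrt{\gamma t}\le(t+\gamma)/2$, so $t\le4\sqrt{\gamma c(S_0)}+3\sqrt{\gamma D(S_0)}+5\gamma$. That is, $g(S^\circ)\ge\Psi(S_0)$. □

## REFERENCES

[1] Kobi Bodek and Moran Feldman. 2022. Maximizing sums of non-monotone submodular and linear functions: Understanding the unconstrained case. arXiv:2204.03412.

[2] Christian Borgs, Michael Brautbar, Jennifer Chayes, and Brendan Lucier. 2014. Maximizing social influence in nearly optimal time. In *SODA*.

[3] Devdatt Dubhashi and Desh Ranjan. 1998. Balls and bins: A study in negative dependence. *Random Structures & Algorithms* 13, 2.

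[4] Shaddin Dughmi, Tim Roughgarden, and Qiqi Yan. 2011. From convex optimization to randomized mechanisms: Toward optimal combinatorial auctions. In *STOC*.

[5] Uriel Feige, Nicole Immorlica, Vahab S. Mirrokni, and Hamid Nazerzadeh. 2009. PASS approximation: A framework for analyzing and designing heuristics. In *APPROX-RANDOM*.

[6] Tianyuan Jin, Yu Yang, Renchi Yang, Jieming Shi, Keke Huang, and Xiaokui Xiao. 2021. Unconstrained submodular maximization with modular costs: Tight approximation and application to profit maximization. *PVLDB* 14, 10, 1756–1768.

[7] Mohammad Reza Karimi, Mario Lucic, Hamed Hassani, and Andreas Krause. 2017. Stochastic submodular maximization: The case of coverage functions. In *NeurIPS*.

[8] Gregory Kehne. 2026. Proportionality from sampled approvals. arXiv:2606.10446.

[9] David Kempe, Jon Kleinberg, and Éva Tardos. 2003. Maximizing the spread of influence through a social network. In *SIGKDD*.

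[10] Samir Khuller, Anna Moss, and Joseph Naor. 1999. The budgeted maximum coverage problem. *Information Processing Letters* 70, 1.

[11] Tengyuan Liang, Alexander Rakhlin, and Karthik Sridharan. 2015. Learning with square loss: Localization through offset Rademacher complexity. In *COLT*.

[12] Nishant A. Mehta. 2017. Fast rates with high probability in exp-concave statistical learning. In *AISTATS*.

[13] Gilles Pisier. 1981. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.

[14] Gal Sadeh, Edith Cohen, and Haim Kaplan. 2019. Sample complexity bounds for influence maximization. arXiv:1907.13301.

[15] Saeed Seddighin. 2026. Maximizing social influence in almost linear time. arXiv:2609.36236.

[16] Youze Tang, Xiaokui Xiao, and Yanchen Shi. 2014. Influence maximization: Near-optimal time complexity meets practical efficiency. In *SIGMOD*.

[17] Zhijie Zhang. 2026. Budget-independent influence maximization in nearly linear time. arXiv:2609.23604.

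[18] Yanhui Zhu, Samik Basu, and A. Pavan. 2024. Regularized unconstrained weakly submodular maximization. arXiv:2408.04620.
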